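\documentclass[10pt,twocolumn,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.\ }}{\hfill$\Box$\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{{\openone}}

\begin{document}

\title{A short proof of the Alicki-Fannes-Winter inequality\protect\\
       without strong subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Winter's continuity bound for the conditional entropy
of a finite dimensional quantum system, with the original constants and with
the improvement for states that are classical on one side. The proof takes one
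derivative, bounds it on both sides, and integrates. Earlier proofs rest on
strong subadditivity or the equivalent data processing inequality. Ours needs
only the operator monotonicity of the logarithm and the inequalities of Jensen
and Cauchy-Schwarz. It does not give the sharp bound found recently by Berta
\emph{et al.}

The same calculation yields Winter's bound for relative entropy distances in
finite dimension, without joint convexity. It also gives a somewhat stronger
form of his bound for the conditional entropy under an energy constraint, for
Hamiltonians with finite partition function and states of finite entropy.
\end{abstract}

\maketitle

\section{Introduction}
The inequality of Fannes~\cite{Fannes,Audenaert} controls the change of the
entropy $S(\rho)=-\tr\rho\log\rho$ by the trace distance and the dimension.
Alicki and Fannes~\cite{AF} discovered that for the conditional entropy
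\[
  S(A|B)_\rho = S(\rho^{AB})-S(\rho^B),
\]
only the dimension of $A$ is needed. The standard form of their bound is the
main result of Winter's paper~\cite{Winter}, and it is the statement we prove
here.

Logarithms are natural, $h$ is the binary entropy, and
\begin{equation}
  \label{eq:g}
  g(\epsilon) := (1+\epsilon)\,h\!\left(\frac{\epsilon}{1+\epsilon}\right)
              = \int_0^\epsilon \log\frac{1+t}{t}\,dt .
\end{equation}
Hilbert spaces are separable. In infinite dimension we assume that the two
entropies defining $S(A|B)$ are finite (but see Remark~\ref{rem:extended}).
For a fixed orthonormal basis $\{\ket{x}\}$, operators of the form
$\sum_x X_x^A\ox\proj{x}^B$ are called qc, and those of the form
$\sum_x\proj{x}^A\ox X_x^B$ are called cq.

\begin{lemma}[{Winter~\cite[Lemma~2]{Winter}}]
  \label{lemma:AFW}
  Let $d=|A|<\infty$. Any two states on $A\ox B$ with
  $\frac12\|\rho-\sigma\|_1\leq\epsilon\leq1$ satisfy
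  \[
    \bigl|S(A|B)_\rho-S(A|B)_\sigma\bigr| \leq 2\epsilon\log d+g(\epsilon).
  \]
  If both states are qc, or both are cq, then $2\epsilon\log d$ may be
  replaced by $\epsilon\log d$.
\end{lemma}

The only inequalities our proof draws on are the following textbook facts. We
prove them too, so that the whole argument is on the page.

\begin{proposition}
  \label{prop:tools}
  In finite dimension:
  \begin{enumerate}
    \item[(a)] If $0<X\leq Y$, then $\log X\leq\log Y$.
    \item[(b)] (Klein's inequality.) For a state $\Delta>0$ and any $Y>0$,
      $\tr\Delta(\log Y-\log\Delta)\leq\log\tr Y$.
    \item[(c)] Every $X\geq0$ on $A\ox B$ obeys $X\leq d\,\1\ox X^B$.
      If $X$ is qc or cq, then $X\leq\1\ox X^B$.
  \end{enumerate}
\end{proposition}
\begin{proof}
(a) Inversion reverses the order of positive definite matrices, and
$\log x=\int_0^\infty\bigl(\frac1{1+s}-\frac1{x+s}\bigr)ds$.

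(b) Diagonalize $\Delta=\sum_i p_i\proj{e_i}$ and $Y=\sum_j y_j\proj{u_j}$.
The left hand side is the average of $\log(y_j/p_i)$ with weights
$p_i|\langle e_i|u_j\rangle|^2$. Apply Jensen's inequality.

(c) For projectors $P_k$ with sum $\1$ and numbers $p_k>0$ with sum $1$,
Cauchy-Schwarz gives
$\|X^{1/2}u\|^2\leq\sum_k p_k^{-1}\|X^{1/2}P_ku\|^2$ for all vectors $u$.
This is the pinching inequality (cf.~\cite{Hayashi})
\begin{equation}
  \label{eq:pinch}
  X\leq\sum_k p_k^{-1}P_kXP_k .
\end{equation}
Take $P_k=\proj{k}\ox\1$ and $p_k=1/d$, and note that
$P_kXP_k\leq\proj{k}\ox X^B$. For qc operators use $X_x\leq(\tr X_x)\1$
instead, and for cq operators $X_x\leq\sum_y X_y$.
\end{proof}

Section~\ref{sec:conditional} contains the proof of Lemma~\ref{lemma:AFW} and
a comparison with earlier ones. The two sections after it are not needed for
that proof. They carry the calculation over to two companion results
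of~\cite{Winter}: relative entropy distances in finite dimension
(Section~\ref{sec:relative}), and the conditional entropy at bounded energy
(Section~\ref{sec:bounded}).

\section{Conditional entropy}
\label{sec:conditional}
Winter's argument, refining~\cite{AF,SH,MH}, starts from an identity
$\sigma+\epsilon\Delta=\rho+\epsilon\Delta'$ with states $\Delta$ and
$\Delta'$. To one side he applies the concavity of the conditional entropy,
which is equivalent to strong subadditivity~\cite{SSA}. To the other he applies
a variational formula and the upper bound on the entropy of a mixture. Finally
he bounds the conditional entropies of $\Delta$ and $\Delta'$. (Estimating
$S(\rho^{AB})$ and $S(\rho^B)$ separately in this scheme would avoid strong
subadditivity, but would double the term $g(\epsilon)$.)

A second route is now known. Following work on special
cases~\cite{AS,Wilde,BLT,ABDJCG}, Berta \emph{et al.}~\cite{sharp} gave a short
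proof of the optimal bound, which is $\epsilon\log(d^2-1)+h(\epsilon)$ for
$\epsilon\leq1-d^{-2}$. They construct a comparison state, apply facts (a) and
(c) to it, and invoke data processing under the partial trace, again an
equivalent of strong subadditivity.

We keep the identity used by Winter, and replace all his entropy estimates by
one bound on a derivative. Extend $S$ to positive semidefinite operators by the
same formula, and put
\[
  f(X) := S(X)-S(X^B).
\]

\begin{proposition}
  \label{prop:ray}
  For states $\xi$ and $\Delta$ on a finite dimensional space $A\ox B$, and
  $\epsilon\geq0$,
  \[
    -\epsilon\log d \leq f(\xi+\epsilon\Delta)-f(\xi)
                    \leq \epsilon\log d+g(\epsilon).
  \]
  If both states are qc, or both are cq, the lower bound may be replaced
  by $0$.
\end{proposition}
\begin{proof}
By continuity we may admix a little of the maximally mixed state and assume
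$\xi,\Delta>0$. For $t>0$ let $X=\xi+t\Delta$ and $Y=\1\ox X^B$. The rule
$\frac{d}{dt}\tr\phi(X)=\tr\phi'(X)\dot X$ gives
\begin{equation}
  \label{eq:slope}
  \frac{d}{dt}f(X) = \tr\Delta(\log Y-\log X).
\end{equation}
By (c) we have $t\Delta\leq X\leq d\cdot Y$. Hence, by (a) and then (b),
\begin{equation}\begin{split}
  \label{eq:sandwich}
  -\log d \leq \frac{d}{dt}f(X)
      &\leq \tr\Delta(\log Y-\log\Delta)-\log t \\
      &\leq \log\frac{\tr Y}{t} = \log d+\log\frac{1+t}{t}.
\end{split}\end{equation}
In the qc and cq cases $X\leq Y$, so the left end becomes $0$. Integrate from
$0$ to $\epsilon$, using Eq.~(\ref{eq:g}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:AFW} for $|B|<\infty$]
As $g$ is increasing, assume $\frac12\|\rho-\sigma\|_1=\epsilon>0$. The positive
and negative parts of $\rho-\sigma$ are $\epsilon\Delta$ and $\epsilon\Delta'$
for states $\Delta$ and $\Delta'$, and Proposition~\ref{prop:ray} gives
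\begin{equation}\begin{split}
  \label{eq:meet}
  f(\rho)-\epsilon\log d &\leq f(\rho+\epsilon\Delta')
                           = f(\sigma+\epsilon\Delta) \\
                         &\leq f(\sigma)+\epsilon\log d+g(\epsilon).
\end{split}\end{equation}
If $\rho$ and $\sigma$ are qc (cq), then so are $\Delta$ and $\Delta'$, and the
term $\epsilon\log d$ on the left is absent. Exchanging $\rho$ and $\sigma$
finishes the proof.
\end{proof}

Infinite dimensional $B$ is reached by the usual truncation. For later use we
let it act on $A$ as well. Take finite rank projectors $\Pi_n^A$ and $\Pi_n^B$
increasing to the identity, and set
\[
  Q_n=\Pi_n^A\ox\Pi_n^B,\quad X_n=Q_n\rho Q_n,\quad \rho_n=\frac{X_n}{\tr X_n}.
\]
Then $X_n\to\rho$ in trace norm, and $X_n^B\leq\Pi_n^B\rho^B\Pi_n^B$. By the
min-max principle, the ordered eigenvalues of $X_n$ and $X_n^B$ converge to those
of $\rho$ and $\rho^B$ and never exceed them. Since $-x\log x$ increases on
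$[0,1/e]$, dominated convergence yields
\begin{equation}
  \label{eq:truncate}
  S(A|B)_{\rho_n}=\frac{f(X_n)}{\tr X_n}\longrightarrow S(A|B)_\rho .
\end{equation}
Lemma~\ref{lemma:AFW} for $\rho_n$ and $\sigma_n$ thus implies it for $\rho$ and
$\sigma$. Here we take $\Pi_n^A=\1$, and for qc states we take $\Pi_n^B$ diagonal
in the basis $\{\ket{x}\}$.

\begin{remark}
\normalfont
Tan and Tan~\cite{TanTan} have already obtained continuity bounds by integrating
the derivative of the conditional entropy. They follow the great circle between
two purifications and estimate the derivative by a variance. Their bound is
linear in the Bures angle, which can be of order $\sqrt\epsilon$. Our step of
dropping a summand inside the logarithm is the one in the standard proof of the
upper bound on the entropy of a mixture, cf.~\cite{LR}.

What we add is the observation that along the ray $\xi+t\Delta$ the velocity
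is a \emph{positive} operator. Both halves of $t\Delta\leq X\leq d\cdot Y$ can
therefore be inserted directly into Eq.~(\ref{eq:slope}), and the second half
does the work of strong subadditivity.
\end{remark}

\begin{remark}
\label{rem:extended}
\normalfont
Kuznetsova~\cite{Kuznetsova} extends the conditional entropy to all states with
$S(\rho^A)<\infty$, as $S(\rho^A)$ minus the mutual information, and shows that
$S(A|B)_{\rho_n}\to S(A|B)_\rho$ still holds for the truncations above. With this
approximation theorem, Lemmas~\ref{lemma:AFW} and~\ref{lemma:energy} carry over
to the extended definition. Nothing else here depends on it, and we do not claim
that it is elementary.
\end{remark}

\section{Relative entropy distances}
\label{sec:relative}
Let $C$ be a compact convex set of positive semidefinite operators on a finite
dimensional space, with a positive definite member. Write
$D(\rho\|\gamma)=\tr\rho(\log\rho-\log\gamma)$ and
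\[
  D_C(\rho)=\min_{\gamma\in C}D(\rho\|\gamma).
\]
Let $M$ and $m$ be the supremum and the infimum of $D_C$ over all states.
Improving on~\cite{SH,MH}, Winter deduced the next lemma from the joint convexity
of $D$. Our proof of it is longer than his, but in place of joint convexity it
uses only the operator concavity of the logarithm. The latter follows from the
integral in the proof of (a) and the operator convexity of inversion.

\begin{lemma}[{Winter~\cite[Lemma~7]{Winter}}]
  \label{lemma:DC}
  For $C$ as above and states with $\frac12\|\rho-\sigma\|_1\leq\epsilon$,
  \[
    |D_C(\rho)-D_C(\sigma)|\leq\epsilon(M-m)+g(\epsilon).
  \]
\end{lemma}
\begin{proof}
For $X\geq0$ define
\begin{align*}
  L(X)   &:= \inf\{-\tr X\log\gamma \,:\, \gamma\in C,\ \gamma>0\},\\
  f_C(X) &:= S(X)-L(X)+(\tr X)\log\tr X .
\end{align*}
On states $f_C=-D_C$: by (a), mixing a singular $\gamma$ with a little of a
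positive definite one costs arbitrarily little. As in Eq.~(\ref{eq:meet}), it
suffices to show for all states $\xi$ and $\Delta$ that
\[
  -\epsilon M\leq f_C(\xi+\epsilon\Delta)-f_C(\xi)\leq-\epsilon m+g(\epsilon).
\]
The function $L$ is finite and an infimum of linear functions, so it is concave
and continuous along line segments. We may therefore assume $\xi,\Delta>0$.

For $X=\xi+t\Delta$, the infimum is attained at some $\gamma>0$, because $C$ is
compact and $-\tr X\log\gamma$ diverges as $\gamma$ becomes singular. The concave
function $t\mapsto L(X)$ is absolutely continuous, with derivative
$-\tr\Delta\log\gamma$ almost everywhere. So Eq.~(\ref{eq:slope}) holds for $f_C$
at almost every $t$, now with $Y=(1+t)\gamma$. As in Eq.~(\ref{eq:sandwich}), the
derivative is at most
\[
  \log\frac{\tr Y}{t}\leq -m+\log\frac{1+t}{t},
\]
where we used $m\leq D(\gamma/\tr\gamma\,\|\,\gamma)=-\log\tr\gamma$.

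For the lower bound, let $\omega=X/(1+t)$, and let
\[
  J(Z)=\int_0^\infty(\gamma+s)^{-1}Z(\gamma+s)^{-1}\,ds
\]
be the derivative of the logarithm at $\gamma$. This map is positive and
self-adjoint, and $J(\gamma)=\1$. With $R=J(\omega)$, the first order condition
for the optimality of $\gamma$ (cf.~\cite{FG}) reads $\tr\gamma'R\leq1$ for all
$\gamma'\in C$.

Let $v$ be a unit eigenvector of $R$ for its largest eigenvalue, and choose
$\gamma'\in C$ with $D(\proj{v}\,\|\,\gamma')\leq M$. Jensen's inequality gives
$\bra{v}\gamma'\ket{v}\geq e^{-M}$, so that
$e^{-M}\|R\|\leq\tr\gamma'R\leq1$. By operator concavity, the logarithm lies
below its tangent at $\gamma$, whence
\[
  \log(e^{-M}\omega)\leq\log\gamma+e^{-M}R-\1\leq\log\gamma .
\]
This says $\log Y-\log X\geq-M\1$, so the derivative is at least $-M$. It
remains to integrate the two bounds.
\end{proof}

\section{Bounded energy}
\label{sec:bounded}
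Now let $A$ be infinite dimensional, with a Hamiltonian $H\geq0$ of ground state
energy $0$. As in~\cite{Winter}, we assume $\tr e^{-\beta H}<\infty$ for all
$\beta>0$. The Gibbs entropy
\[
  F(E):=\sup\{S(\alpha) \,:\, \alpha\text{ a state},\ \tr\alpha H\leq E\}
\]
is then finite, nonnegative, nondecreasing and concave.

Winter pinches the states at one energy cutoff and treats the low and high parts
separately. Shirokov has developed a general approximation
method~\cite{Shirokov1}, and more accurate bounds for commuting
states~\cite{Shirokov2}. We borrow Winter's pinching, but apply it to equally
spaced energy shells, so that no remainder has to be estimated.

\begin{lemma}
  \label{lemma:energy}
  Let $H$ be as above and $E,\epsilon,\delta>0$. Let $\rho$ and $\sigma$ be
  states on $A\ox B$ with finite entropies on $AB$ and on $B$, such that
  $\tr\rho^AH,\ \tr\sigma^AH\leq E$ and $\frac12\|\rho-\sigma\|_1\leq\epsilon$.
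  Then
  \[\begin{split}
    \bigl|S(A|B)_\rho&-S(A|B)_\sigma\bigr| \\
      &\leq 2\epsilon\,F\!\left(\frac E\epsilon+\frac E\delta\right)
            +g(\epsilon)+g(\delta).
  \end{split}\]
\end{lemma}
\begin{proof}
The right hand side is continuous in $E$ and $\epsilon$. By
Eq.~(\ref{eq:truncate}), with $\Pi_n^A$ projecting onto the $n$ lowest
eigenvectors of $H$, we may thus assume that $A$ and $B$ are finite dimensional.

First, Proposition~\ref{prop:ray} remains true with $S(\alpha)$ in place of
$\log d$, where $\alpha=\Delta^A$. Indeed, Eq.~(\ref{eq:pinch}) with the
eigenvectors and eigenvalues of $\alpha$ gives $X\leq\alpha^{-1}\ox X^B$. Using
this instead of (c), and applying (b) to $\alpha\ox X^B$, turns
Eq.~(\ref{eq:sandwich}) into
\[
  -S(\alpha)\leq\frac{d}{dt}f(X)\leq S(\alpha)+\log\frac{1+t}{t}.
\]

Second, put $w=E/\delta$, and let $P_k$ be the spectral projector of $H\ox\1$ for
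the interval $[kw,(k+1)w)$, $k=0,1,\ldots$, omitting those that vanish. For a
state $\tau$, write $\bar\tau=\sum_kP_k\tau P_k$ and $p_k=\tr\tau P_k$. We use
the standard bounds
\[
  0\leq S(\bar\tau)-S(\tau)\leq-\sum_kp_k\log p_k .
\]
For $\tau>0$ the middle term is $\tr\tau(\log\tau-\log\bar\tau)$, so the left
inequality follows from (b), and the right one from Eq.~(\ref{eq:pinch}) and (a).
The general case follows by continuity.

If $\tau$ has energy at most $E$, then $\sum_kkp_k\leq\delta$. The entropy of $p$
is then at most $g(\delta)$, that of the geometric distribution with mean
$\delta$. Since $\bar\tau^B=\tau^B$, we conclude
\[
  f(\rho)-f(\sigma)\leq f(\bar\rho)-f(\bar\sigma)+g(\delta).
\]

Third, the operators $N_\pm=(\bar\rho-\bar\sigma)_\pm$ have a common trace
$\eta\leq\epsilon$. They are block diagonal, and $\tr N_+P_k\leq\tr\rho P_k$
because $\tr(U-V)_+\leq\tr U$ for $U,V\geq0$. Therefore
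\[
  \tr N_+^AH\leq\sum_k(k+1)w\tr N_+P_k\leq E+\epsilon w,
\]
and likewise for $N_-$. With a state $\zeta$ of energy $0$, define states
$\Delta$ and $\Delta'$ by
\[
  \epsilon\Delta=N_++(\epsilon-\eta)\zeta,\qquad
  \epsilon\Delta'=N_-+(\epsilon-\eta)\zeta .
\]
Both have energy at most $E/\epsilon+w$, and
$\bar\sigma+\epsilon\Delta=\bar\rho+\epsilon\Delta'$. By the first step,
Eq.~(\ref{eq:meet}) holds for $\bar\rho$ and $\bar\sigma$ with $F(E/\epsilon+w)$
in place of $\log d$. Combine this with the second step, and exchange $\rho$ and
$\sigma$.
\end{proof}

\begin{remark}
\normalfont
Let $\epsilon<\epsilon'\leq1$ and
$\delta=\frac{\epsilon'-\epsilon}{1+\epsilon'}$, so that $\delta\leq\frac12$ and
$\epsilon+\delta\leq\epsilon'$. As $F$ is concave and nonnegative,
$\epsilon F(E/\epsilon+E/\delta)\leq(\epsilon+\delta)F(E/\delta)$. Also
$g(\delta)\leq(1+\delta)h(\delta)\leq2h(\delta)$. The bound of
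Lemma~\ref{lemma:energy} is hence at most
\[
  2\epsilon'F(E/\delta)+g(\epsilon')+2h(\delta).
\]
This implies~\cite[Meta-Lemma~17]{Winter}, where the first coefficient is
$2\epsilon'+4\delta$.
\end{remark}

\section{Conclusions}
The Alicki-Fannes-Winter inequality is the integrated form of the operator
inequality
\[
  t\Delta\ \leq\ \xi+t\Delta\ \leq\ d\,\1\ox(\xi+t\Delta)^B .
\]
The left half accounts for $\epsilon\log d+g(\epsilon)$. The right half accounts
for the other $\epsilon\log d$, which disappears together with the factor $d$
when either system is classical.

We have not obtained the optimal bound of~\cite{sharp} in this way, and we do not
know whether it also has a proof that avoids data processing.

\end{document}
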